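# What Does FLIPD Measure When the Network Is Not a Score? Sharp Guarantees for Imperfect Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FLIPD estimates local intrinsic dimension (LID) by inserting the network of a diffusion model into the Fokker-Planck equation. Its soundness theorems assume an exact score, but trained networks violate that equation and can return negative dimensions while producing good samples. We ask whether FLIPD at least measures the LID of the distribution that the network itself generates. The answer depends on a *defect*, which compares the network with the gradient of its own integrated FLIPD curve and involves no data. For networks with bounded defect, conservative or not, we find the best possible bounds on the small-noise error of scale-averaged FLIPD at every point. If the defect near the point is $\eta$, in units of predicted noise, the bounds are given by the ground state energies of two shifted harmonic oscillators. In ambient dimension $D$ they are approximately $\pm\eta\sqrt D$. In particular, a network can sample a $d$-dimensional Gaussian perfectly, have noise-prediction error about $d/\sqrt D$, and report a negative LID. For conservative networks whose Fokker-Planck residual is at most $\eta$, the denoising loss avoids this amplification: its sharp error bound is $\eta^2$ in every dimension.

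## 1 Introduction

The local intrinsic dimension of a datum counts the directions in which it can vary. Kamkari et al. [1] showed how to estimate it from a single pre-trained diffusion model (DM). For the exact score, their estimator, FLIPD, converges to the right value on affine subspaces [1] and on general manifolds [2].

The estimator used in practice is built from a learned network, and it can behave very differently. In [1, Appendix E.1], replacing a fully-connected network by a UNet improves the samples but can make FLIPD negative. No distribution has a negative dimension, so learning the wrong distribution cannot by itself explain this. The estimator must also disagree with the model's own samples.

We therefore ask: *given an imperfect network, how far can FLIPD be from the LID of the distribution that this network generates?* The question concerns the model alone. It is also the relevant one for applications such as detecting memorization, whose target is the LID of the model [3].

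Our starting point is an ordinary differential equation (ODE) from [1], which integrates the FLIPD curve to recover a log density. For an exact score, the gradient of the solution is the network again. We call the discrepancy the defect, and show that it determines the error of FLIPD.

Our contributions are: $(i)$ a factorization of the sampler's density into the solution of this ODE and a factor depending only on the defect; $(ii)$ explicit guarantees at finite noise; $(iii)$ our main result, a soundness theorem for imperfect networks which holds at every point and assumes nothing about the generated geometry; $(iv)$ networks with perfect samples showing that both of its constants are optimal for every $D\ge2$ and every defect level; and $(v)$ a sharp, dimension-free counterpart for the denoising loss.

## 2 Background and Related Work

### 2.1 Diffusion Models

**Sampling** We index noise by its variance $t\in(0,1]$, and always write $u=\frac12\log(1/t)$. A model consists of a prior density $\pi$ and a network $\hat s:\mathbb R^D\times(0,1]\to\mathbb R^D$. It draws $X_1\sim\pi$ and solves the backward stochastic differential equation (SDE)
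$$\mathrm dX_{1-r}=\hat s(X_{1-r},1-r)\,\mathrm dr+\mathrm d\beta_r,\tag{1}$$
where $\beta$ is a Brownian motion. The DMs in [1] all take this form after rescaling (Appendix A.1). The predicted noise is $-\sqrt t\,\hat s$.

Throughout, $\pi$ is smooth and positive. The network is smooth and grows at most linearly in $x$, uniformly for $t$ bounded away from $0$. It need not be conservative, i.e. a gradient field. We write $\hat p_t$ for the continuous density of $X_t$, and $\hat p_0$ for the law of its limit $X_0$. The density of $\mathcal N(0,tI_D)$ is $\gamma_t$, with $\gamma=\gamma_1$ and $Z\sim\gamma$.

**The Fokker-Planck residual** Lai et al. [4] observed that
$$R=\partial_t\hat s-\tfrac12\nabla\big(\operatorname{tr}\nabla\hat s+\|\hat s\|^2\big)$$
vanishes for exact scores but not for pre-trained networks. They related it to the likelihood of the ODE sampler, and Deveney et al. [5] used a similar residual to bound the Wasserstein distance between the ODE and SDE samplers. For an arbitrary network, the density of the SDE sampler has a Feynman-Kac representation [6], and the bias of certain likelihood estimates can be written in terms of the sampler's intractable score [7]. Pidstrigach [8] identified the support of $\hat p_0$ under bounded score error. These works do not compare FLIPD with the dimension of $\hat p_0$.

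### 2.2 Local Intrinsic Dimension and Its Estimators

**LID of a model** An imperfect network need not generate a manifold, so we use pointwise dimension. With $m_x(r)=\hat p_0\{y:\|y-x\|\le r\}$, define
$$\underline{\mathrm{LID}}(x)=\liminf_{r\to0}\frac{\log m_x(r)}{\log r},\qquad \overline{\mathrm{LID}}(x)=\limsup_{r\to0}\frac{\log m_x(r)}{\log r}.$$
Both lie in $[0,\infty]$. Both equal $d$ if, near $x$, the law $\hat p_0$ has a positive continuous density on a $d$-dimensional submanifold containing $x$.

**FLIPD** In our parameterization, FLIPD and its average over log standard deviations are
$$F(x,t)=D+t\big(\operatorname{tr}\nabla\hat s(x,t)+\|\hat s(x,t)\|^2\big),\qquad \bar F(x,t)=\frac1u\int_t^1F(x,r)\,\frac{\mathrm dr}{2r}.$$
If $F(x,t)$ converges as $t\to0$, then $\bar F(x,t)$ has the same limit. For the exact score of a noised density $\varrho$, the Fokker-Planck equation gives $F=D+2t\,\partial_t\log\varrho$. The earlier estimator LIDL [9] replaces this derivative by a regression slope.

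**Existing guarantees** Beyond the limit theorems of [1, 2], Tempczyk et al. [10] studied the bias at finite noise. Seo et al. [11] proved a uniform $O(t)$ bias bound and finite-sample minimax bounds for the exact FLIPD field. Yeats et al. [12] proposed the denoising loss as an alternative estimator and showed that LID bounds it from below. Osada [13] also reported negative FLIPD values, and attributed them to the sum over normal directions. We know of no earlier bound between FLIPD and the generated LID for networks which violate the Fokker-Planck equation.

## 3 Method

We first compare FLIPD with the density of the sampler, then bound the discrepancy at finite noise, and finally pass to the generated distribution with optimal constants.

### 3.1 FLIPD and the Density of the Sampler

Solve the ODE of [1, Section 3.2], starting from the prior:
$$\partial_t\log\hat\varrho(x,t)=\frac{F(x,t)-D}{2t},\qquad\hat\varrho(x,1)=\pi(x).\tag{2}$$
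We define the *defect* as
$$a=\hat s-\nabla\log\hat\varrho.$$
It vanishes for an exact score with its exact prior. In general $\partial_ta=R$, so the defect is the accumulated residual, which Lai et al. [4] used to bound non-conservativity. We assume from now on that
$$H:=\sup_{x,t}\sqrt t\,\|a(x,t)\|<\infty.\tag{A}$$
The constant $H$ may be arbitrarily large, because our main bound depends only on the *local defect*
$$\eta(x)=\lim_{n\to\infty}\ \limsup_{t\to0}\ \sup_{\|y-x\|\le n\sqrt t}\sqrt t\,\|a(y,t)\|.$$
For example, integrating $\partial_ta=R$ shows that (A) holds with $\eta(x)\le\eta$ for all $x$ whenever
$$\hat s(\cdot,1)-\nabla\log\pi\text{ is bounded}\quad\text{and}\quad 2t^{3/2}\|R\|\le\eta\text{ everywhere}.\tag{3}$$

Let $B$ be a Brownian motion running towards increasing noise, and let $\circ$ denote Stratonovich integration. Define
$$S_{\tau,t}=\int_\tau^ta(B_r,r)\circ\mathrm dB_r,\qquad W(x,t)=\mathbb E\big[e^{-S_{t,1}}\mid B_t=x\big].$$
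In Appendix B.1 we derive the following form of the Feynman-Kac representation:
$$\hat p_t(x)=\hat\varrho(x,t)\,W(x,t).\tag{4}$$
Together with Equation 2, it gives
$$\bar F(x,t)=\Big[D-\frac1u\log\frac{\hat p_t(x)}{\hat p_1(x)}\Big]+\frac{\log W(x,t)}u.\tag{5}$$
The bracket is the two-point LIDL estimate computed from the sampler's actual densities. The remaining term depends on the network only through its defect.

### 3.2 Guarantees at Finite Noise

**Proposition 3.1.** *Assume (A) and let $\kappa=H\sqrt D+4H^2$. For every $x$:*

*(a) $|\log W(x,t)|\le\kappa(u+4)$ for all $t$.*

*(b) If $\tau<t\le1$ and $L=\frac12\log(t/\tau)\ge1$, then*
$$\frac1L\int_\tau^tF(x,r)\,\frac{\mathrm dr}{2r}\ \ge\ -\kappa-\frac{\kappa(\log(2D)+7)+1/2}{L}.$$

*Proof.* See Appendix B.2. ∎

For exact scores, $F\ge0$ is the Li-Yau inequality [14]. Part (b) is a stable version of it. A sufficiently negative stretch of a single FLIPD curve thus certifies a lower bound on $H$.

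### 3.3 FLIPD and the Dimension of the Generated Distribution

For a Lipschitz function $V:\mathbb R^D\to\mathbb R$, let
$$\Lambda(V)=\sup\Big\{\int\big(V\phi^2-\|\nabla\phi\|^2\big)\,\mathrm d\gamma:\ \int\phi^2\,\mathrm d\gamma=1\Big\}.$$
For $\eta\in\mathbb R$, set
$$V_\eta(z)=\eta\|z\|+\big(\eta-\|z\|/2\big)_+^2,\qquad\Lambda_D(\eta)=\Lambda(V_\eta).$$
Equivalently, $\Lambda_D(\eta)$ is $D/2+\eta^2$ minus the ground state energy of the shifted oscillator $-\Delta+(\|z\|/2-\eta)_+^2$. Appendix A.2 verifies this and shows that, for either sign of $\eta$,
$$0\le\Lambda_D(\eta)-\eta\,\mathbb E\|Z\|\le\eta^2+(\eta_+)^2,\qquad\sqrt{D-1}\le\mathbb E\|Z\|\le\sqrt D.\tag{6}$$

**Theorem 3.2 (FLIPD Soundness: Imperfect Networks).** *Assume (A). Then $X_t$ converges in probability as $t\to0$. For every $x\in\mathbb R^D$, with $\eta=\eta(x)$,*
$$\underline{\mathrm{LID}}(x)+\Lambda_D(-\eta)\ \le\ \liminf_{t\to0}\bar F(x,t)\ \le\ \underline{\mathrm{LID}}(x)+\Lambda_D(\eta).$$
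*The same inequalities hold with $\overline{\mathrm{LID}}$ and $\limsup$.*

*Proof.* See Appendices B.3 and B.4. ∎

If $\eta(x)=0$, averaged FLIPD is asymptotically exact for the model, however poorly the model fits the data. If the LID is an integer and $\eta(x)\le1/(4\sqrt D)$, rounding recovers it for all small $t$. Two points with local defects at most $\eta$ are eventually ranked correctly whenever their LIDs exist and differ by more than $\Lambda_D(\eta)-\Lambda_D(-\eta)$.

The form of the constants has a geometric reason. FLIPD is evaluated at the clean point $x$, whereas the paths defining $W$ stay at distance about $\sqrt{Dt}$ from it. The defect accumulates across this distance, which produces the term $\eta\|z\|$. The second term in $V_\eta$ comes from fields that rotate around $x$, and it affects only the upper bound.

### 3.4 Removing the Dependence on the Ambient Dimension

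This suggests evaluating the network at noised points instead. The denoising loss of [12] does so:
$$J(x,t)=\mathbb E\big\|Z+\sqrt t\,\hat s(x+\sqrt tZ,t)\big\|^2.$$
Let $\bar J$ be its average, defined like $\bar F$.

**Theorem 3.3 (Denoising Loss Soundness: Conservative Case).** *If $\hat s$ is conservative and satisfies Equation 3, then for every $x$,*
$$\underline{\mathrm{LID}}(x)\le\liminf_{t\to0}\bar J(x,t)\le\underline{\mathrm{LID}}(x)+\eta^2,$$
*and likewise with $\overline{\mathrm{LID}}$ and $\limsup$. The constant $\eta^2$ is optimal.*

*Proof.* See Appendix B.5. ∎

The left inequality is a form of the evidence lower bound [6], in line with [12]. The new statement is the right one.

## 4 Extremal Networks

The worst cases in Theorem 3.2 already occur for Gaussians on subspaces, one of the synthetic benchmarks in [1].

**Theorem 4.1 (Sharpness with Perfect Samples).** *Let $d\ge0$, $k=D-d\ge2$, $\eta>0$, and $\Lambda_k(-\eta)<f<\Lambda_k(\eta)$. Let $p$ be the standard Gaussian on $\mathbb R^d\times\{0\}$, with exact score $s$, and let $\pi=p*\gamma$. There is a network satisfying (A), with $\eta(x)\le\eta$ everywhere, such that*
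$$\hat p_0=p\qquad\text{and}\qquad\lim_{t\to0}F(x,t)=d+f\quad\text{for all }x\in\mathbb R^d\times\{0\}.$$
*If $f\le0$, the network can be chosen conservative, satisfying Equation 3, and with $\sqrt t\,\|\hat s-s\|\le\eta$ everywhere.*

*Proof.* See Appendix B.6. ∎

**The constants are optimal** Taking $d=0$, every error strictly between the two bounds of Theorem 3.2 occurs.

**Negative dimensions from accurate networks** Take $D=3072$, as for CIFAR10, with $d=100$ and $\eta=2$. Equation 6 gives $\Lambda_{2972}(-2)<-105$. Hence some network samples $p$ exactly and has squared noise-prediction error at most $4/3072\approx0.0013$ per coordinate, while its FLIPD converges to $-5$ at every datum. By Theorem 3.3, the averaged denoising loss of the same network has all its limit points in $[100,104]$.

## 5 Conclusions, Limitations, and Future Work

Averaged FLIPD measures the LID of the generated distribution up to an error controlled by the local defect, and we have determined the worst case exactly. The error can be of order $\eta\sqrt D$ even when the samples are perfect, so sample quality cannot validate the estimator.

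Our results concern the continuous-time SDE sampler, and the optimal constants are asymptotic. Assumption (A) excludes defects that grow without bound away from the data. We ran no experiments, and do not claim that this mechanism accounts for all of the UNet behaviour in [1]. Since $R=\partial_t\hat s-\nabla F/(2t)$, this could be investigated by differentiating FLIPD. Extending Theorem 3.3 to non-conservative networks remains open.

## A Explicit Formulas

### A.1 Other Diffusion Models

Consider a DM with linear drift, time $\xi\in[0,1]$, and transition kernel $\mathcal N(\psi(\xi)x_0,\sigma^2(\xi)I_D)$. Put $\lambda=\sigma/\psi$ and $c=\lambda(1)$. Divide the state by $c\psi$, set $t=\lambda^2/c^2$, and replace the network by $c\psi\,\hat s(c\psi x,\xi)$. The squared diffusion coefficient of the original SDE is $\psi^2(\lambda^2)'$, so the sampler becomes Equation 1. The predicted noise is unchanged, and $F(x,t)$ is the FLIPD of [1] at the point $cx$.

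### A.2 The Constants

Let $\mathcal L=\Delta-z\cdot\nabla$. Then $\Lambda(V)$ is the top of the spectrum of $\mathcal L+V$ on $L^2(\gamma)$. Conjugation by $\sqrt\gamma$ turns this operator into $\Delta-\|z\|^2/4+D/2+V$. The oscillator description follows from
$$\|z\|^2/4-V_\eta(z)=(\|z\|/2-\eta)_+^2-\eta^2.$$

We use two Gaussian inequalities [15]. The log-Sobolev inequality states that $\int\phi^2\log\phi^2\,\mathrm d\gamma\le2\int\|\nabla\phi\|^2\mathrm d\gamma$ for normalized $\phi$. Gaussian concentration states that $\log\mathbb Ee^{N}\le\mathbb EN+c^2/2$ when $N$ is a $c$-Lipschitz function of a Gaussian vector or process, in the Cameron-Martin norm. With the Gibbs variational principle, they give
$$\mathbb EV(Z)\le\Lambda(V)\le\tfrac12\log\mathbb Ee^{2V(Z)}\le\mathbb EV(Z)+\operatorname{Lip}(V)^2,$$
where the first inequality takes $\phi=1$. Since $\operatorname{Lip}(V_\eta)=|\eta|$ and $\operatorname{Var}\|Z\|\le1$, Equation 6 follows.

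## B Proofs and Derivations

Constants $c,C>0$ may change between lines and never depend on $t$. Splitting a Stratonovich integral into forward and backward martingales is due to Lyons and Zheng [16]; its use for heat kernel bounds goes back to [17].

### B.1 Derivation of Equation 4

For $0<\tau<t\le1$, define
$$\Gamma(y,\tau;x,t)=\gamma_{t-\tau}(x-y)\,\mathbb E\big[e^{-S_{\tau,t}}\mid B_\tau=y,\ B_t=x\big].$$
Start the sampler from $X_t=x$ and write $Y_r=X_{t-r}$ for $r\le t-\tau$. Girsanov's theorem applies because the drift has linear growth. Relative to Brownian motion, the law of $Y$ has log density
$$\int\hat s\cdot\mathrm dY-\frac12\int\|\hat s\|^2\mathrm dr=\int\hat s\circ\mathrm dY-\int\partial_t\log\hat\varrho\,\mathrm dr=\int a\circ\mathrm dY+\log\frac{\hat\varrho(Y_{t-\tau},\tau)}{\hat\varrho(x,t)}.$$
The first equality uses Equation 2, and the second uses the Stratonovich chain rule.

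Now condition on the endpoint and reverse time. The Stratonovich integral is a limit of trapezoidal sums, so it changes sign. The density of $X_\tau$ at $y$, given $X_t=x$, is therefore $\hat\varrho(y,\tau)\Gamma(y,\tau;x,t)/\hat\varrho(x,t)$. Taking $t=1$ and integrating against $\pi$ gives Equation 4. Its right side is continuous: $S$ is continuous in probability in the starting point, and Lemma B.1 below, applied to $2a$, gives uniform integrability.

The transition density integrates to one, and $B$ is Markov, so
$$\hat\varrho(x,t)=\int\hat\varrho(y,\tau)\Gamma(y,\tau;x,t)\,\mathrm dy,\qquad W(y,\tau)=\int\Gamma(y,\tau;x,t)W(x,t)\,\mathrm dx.\tag{7}$$
By Bayes' rule, the density of $X_t$ given $X_\tau=y$ is
$$K(y,\tau;x,t)=\Gamma(y,\tau;x,t)\,W(x,t)/W(y,\tau).$$
Equations 4 and 7 show that $\hat p_t(x)=\mathbb EK(X_\tau,\tau;x,t)$ for every $x$.

### B.2 Proof of Proposition 3.1

**Lemma B.1.** *With $L=\frac12\log(t/\tau)$,*
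$$\Big|\log\frac{\Gamma(y,\tau;x,t)}{\gamma_{t-\tau}(x-y)}\Big|\le\kappa(L+2)+\frac{2H\|x-y\|}{\sqrt t}.$$

*Proof.* The Brownian bridge has drift $(x-B_r)/(t-r)$, and its time reversal has drift $(y-B_r)/(r-\tau)$. Write $B$ as the linear interpolation plus a centred bridge $B^\circ$. Averaging the limits of the left-endpoint and right-endpoint Riemann sums gives
$$S_{\tau,t}=\frac{M+M'}2+\int_\tau^ta\cdot\Big[\frac{x-y}{t-\tau}+\frac{B_r^\circ}2\Big(\frac1{r-\tau}-\frac1{t-r}\Big)\Big]\mathrm dr.$$
Here $M$ and $M'$ are terminal values of a forward and a backward martingale. Both have quadratic variation at most $2H^2L$, so $\log\mathbb Ee^{-2M}\le4H^2L$, and likewise for $M'$.

Put $j(r)=\min(r-\tau,t-r)$. The last integral is bounded in absolute value by
$$\frac{2H\|x-y\|}{\sqrt t}+N,\qquad N=\frac H2\int_\tau^t\frac{\|B_r^\circ\|}{\sqrt r\,j(r)}\,\mathrm dr.$$
We have $\mathbb E\|B_r^\circ\|\le\sqrt{Dj(r)}$. The integral of $(rj(r))^{-1/2}$ is at most $2L+2\log2$ over the first half of $[\tau,t]$, and at most $2$ over the second half. Hence $\mathbb EN\le H\sqrt D(L+2)$.

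For $h$ vanishing at both endpoints, Hardy's inequality gives $\int\|h\|^2/j^2\le4\int\|h'\|^2$. By Cauchy-Schwarz, $N$ is then $H\sqrt{2L}$-Lipschitz in the Cameron-Martin norm, so $\log\mathbb Ee^{2N}\le2\mathbb EN+4H^2L$. Hölder's inequality with exponents $4,4,2$ yields
$$\log\mathbb Ee^{-M/2-M'/2+N}\le\mathbb EN+4H^2L.$$
This proves the upper bound. The lower bound follows from Jensen's inequality. ∎

For part (a), integrate the lemma over the endpoint at time $1$. Use $\log\mathbb Ee^{2H\|Z\|}\le2H\sqrt D+2H^2\le2\kappa$ for the upper bound, and Jensen's inequality for the lower bound.

For part (b), let $\tau'=\tau/(2D)$ and $q=\|x-y\|/\sqrt\tau$. Since $(1-\frac1{2D})^D\ge\frac12$ and $1-\tau/t\ge\frac23$,
$$\frac{\gamma_{\tau-\tau'}(x-y)}{\gamma_{t-\tau'}(x-y)}\le\sqrt2\,e^{DL-q^2/3}.$$
Apply the lemma twice and use $4Hq-q^2/3\le12H^2\le3\kappa$:
$$\log\frac{\Gamma(y,\tau';x,\tau)}{\Gamma(y,\tau';x,t)}\le DL+\kappa\big(L+\log(2D)+7\big)+\frac12.$$
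By Equation 7, the same bound holds for $\log[\hat\varrho(x,\tau)/\hat\varrho(x,t)]$. By Equation 2, this quantity equals $DL-\int_\tau^tF\,\mathrm dr/(2r)$. ∎

### B.3 From Densities to Dimensions

Fix $x$. All asymptotics below are as $t\to0$, i.e. $u\to\infty$.

**Lemma B.2.** *Uniformly over $\|y-x\|\le u\sqrt t$ and $tu^{-4}\le\tau\le t$, we have $\log W(y,\tau)=\log W(x,t)+o(u)$. Moreover, both $\log\mathbb EW(x+\sqrt tZ,t)$ and $\mathbb E\log W(x+\sqrt tZ,t)$ equal $\log W(x,t)+o(u)$.*

*Proof.* Let $T=u^2t$ and write $W(y,\tau)=\int\Gamma(y,\tau;z,T)W(z,T)\,\mathrm dz$. By Lemma B.1 and Proposition 3.1(a), the region $\|z-x\|>u^{2/3}\sqrt T$ contributes at most $\exp(Cu-cu^{4/3})$. This is negligible, because $W(y,\tau)\ge e^{-Cu}$.

On the remaining region, $\Gamma(y,\tau;z,T)=\gamma_T(z-x)\exp O(u^{2/3})$, since $\|y-x\|\le\sqrt T$ and $u^{-6}\le\tau/T\le u^{-2}$. Up to a factor $\exp O(u^{2/3})$, the integral is thus independent of $(y,\tau)$. The last two claims follow from $\mathbb P(\|Z\|>u)\le e^{-cu^2}$ and $|\log W(\cdot,t)|\le Cu$. ∎

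**Lemma B.3.** *$X_t$ converges in probability to a limit $X_0$, and $\mathbb P(\|X_t-X_0\|>u\sqrt t)\le e^{-cu^2}$ for small $t$.*

*Proof.* For $e^{-2}t\le\tau<t$, we have $K(y,\tau;z,t)\le\gamma_{t-\tau}(z-y)\exp\big(C(u+1)+2H\|z-y\|/\sqrt t\big)$. Therefore
$$\mathbb P(\|X_t-X_\tau\|>q\sqrt t)\le e^{C(u+1)-q^2/4}.$$
Apply this at the times $t_n=te^{-2n}$, $n\ge0$, with $q_n=ue^{n/2}/3$. Since $\sum_nq_n\sqrt{t_n}<u\sqrt t$, a union bound gives $\mathbb P(\|X_t-X_\tau\|>u\sqrt t)\le e^{-cu^2}$ for small $t$ and every $\tau\in(0,t)$. So $X_t$ is Cauchy in probability, and we may let $\tau\to0$. ∎

**Lemma B.4.** *For $\theta\in\{0,1\}$, let $G_\theta(t)=t^{D/2}\exp\mathbb E\log\hat p_t(x+\theta\sqrt tZ)$. The lower and upper limits of $-u^{-1}\log G_\theta(t)$ are $\underline{\mathrm{LID}}(x)$ and $\overline{\mathrm{LID}}(x)$.*

*Proof.* Let $\tau=tu^{-4}$ and $x'=x+\theta\sqrt tZ$. For $\|y-x\|\le2\sqrt t$, Lemmas B.1 and B.2 give
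$$\log\big(t^{D/2}K(y,\tau;x',t)\big)\ge-C(\log u+\|Z\|^2)+\log W(x',t)-\log W(x,t)-o(u).$$
The right side does not depend on $y$, and its expectation is $o(u)$. Hence $G_\theta\ge e^{-o(u)}\,\mathbb P(\|X_\tau-x\|\le2\sqrt t)$.

In the other direction, $t^{D/2}K(y,\tau;x,t)$ is at most $e^{o(u)}$ when $\|y-x\|\le u\sqrt t$, and at most $e^{-cu^2}$ otherwise. So
$$G_0\le e^{o(u)}\,\mathbb P(\|X_\tau-x\|\le u\sqrt t)+e^{-cu^2}.$$
By Jensen's inequality,
$$G_1\le t^{D/2}\,\mathbb E\gamma_t(x-X_t)\le\mathbb P(\|X_t-x\|\le u\sqrt t)+e^{-u^2/2}.$$
Lemma B.3 gives $\|X_\tau-X_0\|\le\sqrt t$ and $\|X_t-X_0\|\le u\sqrt t$ outside an event of probability $e^{-cu^2}$. For both values of $\theta$, we conclude that
$$e^{-o(u)}\big(m_x(\sqrt t)-e^{-cu^2}\big)\le G_\theta(t)\le e^{o(u)}m_x(2u\sqrt t)+e^{-cu^2}.$$
Each of the two radii runs through all small values and has logarithm $-u(1+o(1))$. The term $e^{-cu^2}$ is smaller than every power of $t$. The claim follows, including when the dimensions are infinite. ∎

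### B.4 Proof of Theorem 3.2

Equation 5 reads $\bar F=-u^{-1}\log G_0+u^{-1}\log W+o(1)$. By Lemmas B.3 and B.4, it remains to show that all limit points of $u^{-1}\log W(x,t)$ lie between $\Lambda_D(-\eta(x))$ and $\Lambda_D(\eta(x))$.

**Ground states** For Lipschitz $V$, the Schrödinger operator in Appendix A.2 has a confining potential. Thus $\Lambda(V)$ is a simple eigenvalue of $\mathcal L+V$, with a positive normalized eigenfunction $\phi$ [18], which is $C^2$ by elliptic regularity. We need three further facts.

(G1) *$\|\nabla\log\phi\|\le\operatorname{Lip}(V)$.* Let $Z_v$ be the Ornstein-Uhlenbeck process with generator $\mathcal L$. Paths from $z$ and $z'$ driven by the same noise differ by $e^{-v}(z-z')$. So $z\mapsto\log\mathbb E_z\exp\int_0^\ell V(Z_v)\,\mathrm dv$ is $\operatorname{Lip}(V)$-Lipschitz. After normalization, this expectation converges to $\phi$ in $L^2(\gamma)$ as $\ell\to\infty$.

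(G2) *If $|V_n-V|\le\epsilon_n(1+\|z\|^2)$ with $\epsilon_n\to0$, then $\Lambda(V_n)\to\Lambda(V)$.* For normalized $h$, Gaussian integration by parts gives $\int\|z\|^2h^2\mathrm d\gamma\le2D+4\int\|\nabla h\|^2\mathrm d\gamma$. Near-maximizers for $V$ and for $V_n$ therefore have bounded Dirichlet energy, and on them the two functionals differ by $O(\epsilon_n)$.

(G3) Let $P$ be the law of the stationary process $(Z_v)_{0\le v\le\ell}$, and set
$$\frac{\mathrm dQ}{\mathrm dP}=\phi(Z_0)\phi(Z_\ell)\exp\Big(\int_0^\ell V(Z_v)\,\mathrm dv-\ell\Lambda(V)\Big).$$
By Itô's formula and Girsanov's theorem, $Q$ is the law of the diffusion with initial law $\phi^2\gamma$, drift $2\nabla\log\phi-z$, and noise coefficient $\sqrt2$. Both $P$ and this density are invariant under time reversal, so $Q$ is too.

For a bounded field $b(z,v)$, let $M(b)$ and $M'(b)$ be the martingale parts, under $Q$, of its left-endpoint and right-endpoint integrals against $Z$. They are linear in $b$ and have mean zero. The variables
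$$\mathcal E(b)=e^{M(b)-\int\|b\|^2\mathrm dv},\qquad\mathcal E'(b)=e^{M'(b)-\int\|b\|^2\mathrm dv}$$
have conditional mean one given $Z_0$ and $Z_\ell$, respectively. By reversibility the two drifts cancel, so
$$\int b\circ\mathrm dZ=\frac{M(b)+M'(b)}2,\qquad g(Z_\ell)-g(Z_0)=\frac{M(\nabla g)+M'(\nabla g)}2\tag{8}$$
for smooth $b$ and smooth $g$ with bounded gradient. The second identity extends to such $g\in C^1$ by mollification.

**Localization** Fix $\eta>\eta(x)$ and $n\ge1$. Choose $t_0$ such that $\sqrt r\|a(y,r)\|\le\eta$ whenever $r\le t_0$ and $\|y-x\|\le n\sqrt r$. Start $B$ from $x$ at time $0$. For $r=te^{2v}\in[t,t_0]$, put
$$Z_v=\frac{B_r-x}{\sqrt r},\qquad A(z,v)=\sqrt r\,a(x+\sqrt rz,r).$$
This process has law $P$, with $\ell=\frac12\log(t_0/t)=u+O(1)$, and
$$S:=S_{t,t_0}=\int A\circ\mathrm dZ+\int A\cdot Z\,\mathrm dv.$$
Since $\log W(\cdot,t_0)$ is bounded, Equation 7 and Lemma B.2 give $\log W(x,t)=\log\mathbb E_Pe^{-S}+o(u)$.

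Let $U_n(z)=C_0(2\|z\|-n)_+$, with $C_0=(H+\eta)^2+H$. Then $U_n\ge C_0\|z\|$ for $\|z\|\ge n$, and $0\le U_n\le C_0\|z\|^2/n$ everywhere.

**Lower bound** We have $-A\cdot z\ge V:=V_{-\eta}-U_n$. Change to the measure $Q$ associated with $V$. By Equation 8, $\int A\circ\mathrm dZ$ has mean zero under $Q$, so Jensen's inequality gives
$$\mathbb E_Pe^{-S}\ge e^{\ell\Lambda(V)}\,\mathbb E_Q\frac{e^{-\int A\circ\mathrm dZ}}{\phi(Z_0)\phi(Z_\ell)}\ge\exp\Big(\ell\Lambda(V)-\int\phi^2\log\phi^2\,\mathrm d\gamma\Big).$$
The last integral is finite by (G1).

**Upper bound** Let $g=V_\eta$, so that $\nabla g=\alpha z/\|z\|$ with $\alpha=\min(\eta,\|z\|/2)$. Put $b=-(A+\nabla g)$. Wherever $\|A\|\le\eta$,
$$\|b\|^2-A\cdot z=\|A\|^2+\alpha^2-(\|z\|-2\alpha)\frac{A\cdot z}{\|z\|}\le\eta^2+\alpha^2+\eta(\|z\|-2\alpha)=V_\eta(z).$$
Hence $\|b\|^2-A\cdot z\le V:=V_\eta+U_n$ everywhere. Under the measure $Q$ associated with this $V$, Equation 8 gives
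$$e^{-S}=e^{g(Z_\ell)-g(Z_0)}\sqrt{\mathcal E(b)\mathcal E'(b)}\,\exp\int\big(\|b\|^2-A\cdot Z\big)\mathrm dv.$$
Changing measure and applying Cauchy-Schwarz,
$$\mathbb E_Pe^{-S}\le e^{\ell\Lambda(V)}\Big(\mathbb E_Q\frac{e^{-2g(Z_0)}\mathcal E(b)}{\phi(Z_0)^2}\ \mathbb E_Q\frac{e^{2g(Z_\ell)}\mathcal E'(b)}{\phi(Z_\ell)^2}\Big)^{1/2}=e^{\ell\Lambda(V)}\Big(\int e^{-2g}\mathrm d\gamma\int e^{2g}\mathrm d\gamma\Big)^{1/2}.$$

All limit points of $u^{-1}\log W(x,t)$ thus lie in $[\Lambda(V_{-\eta}-U_n),\Lambda(V_\eta+U_n)]$. Let $n\to\infty$ and then $\eta\downarrow\eta(x)$, using (G2) both times. ∎

### B.5 Proof of Theorem 3.3

The defect is now a gradient, $a=\nabla\Psi$. Given $B_t=y$,
$$S_{t,1}=\Psi(B_1,1)-\Psi(y,t)-\int_t^1\partial_r\Psi(B_r,r)\,\mathrm dr.$$
Since $\nabla\partial_r\Psi=R$, Equation 3 shows that shifting the path by $h$, with $h(t)=0$, changes $S_{t,1}$ by at most
$$C\|h(1)\|+\int_t^1\frac{\eta\|h(r)\|}{2r^{3/2}}\,\mathrm dr\le\int_t^1\Big(C+\frac\eta{\sqrt r}\Big)\|h'(r)\|\,\mathrm dr.$$
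Its squared Lipschitz constant is therefore at most $2\eta^2u+O(1)$. Jensen's inequality and Gaussian concentration give, uniformly in $y$,
$$0\le\log W(y,t)+\mathbb E[S_{t,1}\mid B_t=y]\le\eta^2u+O(1).\tag{9}$$

Now start $B$ from $x$ at time $0$. By the chain rule and Equation 2,
$$\log\hat\varrho(B_t,t)-S_{t,1}=\log\pi(B_1)-\Big[\int_t^1\hat s\circ\mathrm dB+\frac12\int_t^1\operatorname{tr}\nabla\hat s\,\mathrm dr\Big]-\frac12\int_t^1\|\hat s\|^2\mathrm dr.$$
The bracket is the right-endpoint integral. The time reversal of $B$ has drift $(x-B_r)/r$, so the bracket has mean $\int_t^1\mathbb E[\hat s\cdot(B_r-x)]\,\mathrm dr/r$. Also $\log\pi(B_1)$ is integrable, because $\nabla\log\pi$ has linear growth. Expanding the square in $J$ gives
$$\mathbb E[\log\hat\varrho(B_t,t)-S_{t,1}]=u(D-\bar J)+O(1).$$
With Equations 4 and 9, this yields $-o(1)\le\bar J+u^{-1}\log G_1\le\eta^2+o(1)$. Lemma B.4 proves the inequalities.

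For optimality, take $\pi=\gamma$ and $\hat s=-(x-\eta\sqrt t\,e_1)/t$, with $e_1$ a unit vector. Then $2t^{3/2}R=\eta e_1$ and $J(0,t)=\eta^2$. Solving the linear SDE shows that $X_0=0$, so the LID at the origin is $0$. ∎

### B.6 Proof of Theorem 4.1

Use the exact score $-x/(1+t)$ on the first $d$ coordinates. This block is sampled exactly, has no defect, and adds a term to FLIPD which tends to $d$. It therefore suffices to treat $d=0$ in $\mathbb R^k$, with $\pi=\gamma$.

**Construction** Let $U$ be smooth, radial, compactly supported, and zero near the origin. Let $w(z)=\omega(z)(-z_2,z_1,0,\dots,0)$, where $\omega$ is smooth, compactly supported, and invariant under rotations of the first two coordinates. Call $(U,w)$ admissible if
$$U^2/\|z\|^2+\|w\|^2\le\eta^2.$$
Set $V=U+\|w\|^2$ and let $\phi$ be its ground state. It is smooth, and it shares the rotational invariance because its eigenvalue is simple. Hence $\operatorname{tr}\nabla w=w\cdot z=w\cdot\nabla\phi=0$. With $z=x/\sqrt t$, define
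$$\hat s(x,t)=t^{-1/2}\big(-z+\nabla\log\phi(z)+w(z)\big).$$

**The samples** By (G1), $\hat s=-x/t+O(t^{-1/2})$ uniformly in $x$. Itô's formula applied to $X_t/t$ writes $X_t$ as the sum of $tX_1$, a term bounded by $C\sqrt t$, and a centred Gaussian with covariance $t(1-t)I_k$. So $X_0=0$, as required.

**FLIPD and the defect** Let $\chi(z)=\log\phi(z)-\|z\|^2/2+\int_0^{\|z\|}U(r)\,\mathrm dr/r$. The eigenvalue equation $\Delta\phi-z\cdot\nabla\phi=(\Lambda(V)-V)\phi$ gives
$$F=\frac{\Delta\phi}\phi-2z\cdot\nabla\log\phi+\|z\|^2+\|w\|^2=\Lambda(V)-z\cdot\nabla\chi(z).$$
In particular, $F(0,t)=\Lambda(V)$ for all $t$. The solution of Equation 2 is
$$\log\hat\varrho=\log\pi(x)-\chi(x)+\chi(z)+\tfrac12(\Lambda(V)-k)\log t,$$
so that
$$\sqrt t\,a=w(z)-\frac{U(z)\,z}{\|z\|^2}+\sqrt t\,\nabla(\chi-\log\pi)(x).$$
The first two terms are orthogonal, and the last gradient is bounded by (G1). Admissibility therefore gives (A) and $\eta(x)\le\eta$.

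**The attainable values** For $\theta\in[0,1]$, the pair $(\theta U,\theta w)$ is admissible. Its eigenvalue is continuous in $\theta$ by (G2), and equals $0$ at $\theta=0$. It thus suffices to approach both ends of the interval.

For the upper end, choose pairs with $U\ge0$ such that, almost everywhere and from below,
$$U\to\|z\|\min(\eta,\|z\|/2),\qquad\|w\|^2\to(\eta^2-\|z\|^2/4)_+.$$
These pairs are admissible, and $V\to V_\eta$ with $0\le V\le V_\eta$. Dominated convergence for each test function gives $\Lambda(V)\to\Lambda_k(\eta)$.

For the lower end, take $w=0$ and let $U$ be a radial mollification of $-\eta\,[\min(\|z\|-1/n,\,2n-\|z\|)]_+$ at scale $1/(2n)$. These functions are admissible and $\eta$-Lipschitz, and (G2) gives $\Lambda(U)\to\Lambda_k(-\eta)$ as $n\to\infty$. The networks built from $\theta U$ are conservative and satisfy $\sqrt t\|\hat s-s\|\le\eta$ by (G1). Finally, differentiating their defect gives $2t^{3/2}R=\theta\nabla U(z)$, so Equation 3 holds. ∎
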